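# The Maratos Effect Can Make A Saddle Point Attract A Trust Region Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Byrd, Schnabel, and Shultz observed that their trust region algorithm for equality constrained optimization, deprived of its second order correction, may be unable to leave a saddle point. We show that the saddle point can attract it. For any choice of the algorithm's constants, and provided the radius is enlarged after very successful steps, there is an open set of problems on which the uncorrected algorithm converges to a nondegenerate saddle point from an open set of starting points. Every subproblem is solved globally. The Hessian of the Lagrangian carries a fixed error, which may be arbitrarily small and on which the problems depend. Every positive even index occurs, and the attraction survives arbitrary perturbations of the steps of sufficiently small relative size.

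Both ingredients are needed for this conclusion. The correction excludes convergence to the saddle point when the Hessian error is small. Small random perturbations exclude it almost surely when the error tends to zero. We also show that two standard forms of the Levenberg-Marquardt method are attracted to a saddle point of index one on an open set of unconstrained problems.

## 1. Introduction.

A minimization algorithm that is only guaranteed to find stationary points is usually trusted to find minimizers, because convergence to a saddle point is thought to require an accident. In this paper we examine that belief for trust region methods applied to the problem

$$\underset{x\in R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)=0. \tag{1.1}$$

Byrd, Schnabel, and Shultz [1985] gave a successive quadratic programming algorithm for (1.1) whose limits satisfy the second order necessary conditions. Their proof uses a correction step that returns the trial point toward the feasible set. To explain it they exhibited a saddle point at which every step along the direction of negative curvature increases the merit function, a relative of the effect found by Maratos [1978]. In that example the iteration starts exactly at the saddle point. The example therefore leaves open whether the correction protects against anything that a random starting point, a generic problem, or a little noise would not remove.

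We show that it does. Our results are as follows.

(1) Suppose the correction is omitted and the radius is enlarged after very successful steps. Then a nondegenerate saddle point of any positive even index can attract an open set of starting points, for an open set of problems. One such problem is the minimization of a quadratic on an ellipsoid in $R^4$. The error in the Hessian is fixed but as small as we please, so the model displays the negative curvature at every iteration. The conclusion holds for every permitted choice of the radii and under all sufficiently small relative perturbations of the steps (Theorem 1).

(2) With the correction and a small Hessian error, no run converges to such a point (Theorem 2). This is a minor extension of the 1985 result, included for comparison.

(3) Without the correction, but with a Hessian error that tends to zero, small random perturbations prevent convergence to such a point with probability one (Theorem 3). Thus the error in (1) cannot be dispensed with.

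(4) With a Gauss-Newton model no constraint is needed. Two standard forms of the Levenberg-Marquardt method can be attracted to a saddle point of index one, again for open sets of problems and starting points (Theorem 4).

Most previous work points in the opposite direction. Lee et al. [2019] prove that many first order methods with fixed step sizes avoid strict saddle points from almost every start. Davis and Drusvyatskiy [2022] extend this to proximal methods for nonsmooth functions, including composite functions such as exact penalties. Muşat and Boumal [2025] treat a line search modified so that its step size eventually becomes constant, and they explain why fully adaptive step sizes fall outside this theory. Pemantle [1990] is the classical source for avoidance by noise. Later second order theory for (1.1) includes Dennis and Vicente [1997] and Dimou and O'Neill [2026].

Some negative examples are known. Schaeffer and McCalla [2020] and Muşat and Boumal [2025] give functions on which a gradient step collapses an open set into the stable manifold of a saddle point; these examples disappear when the step size is perturbed. Rieussec and Bastin [2026] steer a trust region method to a saddle point with a positive definite model constructed from the location of that point. In (1) the model is nearly exact, and the attraction is produced by the acceptance test. We know of no earlier example of this kind.

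The result has limits. The constraint in (1) is chosen after the Hessian error and is strongly anisotropic, and the set of starting points that we exhibit is thin. We do not settle whether (1) holds for odd index. Nor do we settle whether the set attracted to a saddle point has measure zero locally when Hessians and steps are both exact and unperturbed.

Section 2 describes the algorithm and Section 3 proves (1). Section 4 contains (2) and (3), and Section 5 contains (4).

## 2. Description of the Algorithm.

### Notation

Norms are Euclidean. The functions $f:R^n\to R$ and $c:R^n\to R^m$ are twice continuously differentiable, and $g=\nabla f$. The columns of $A(x)$ are the constraint gradients, and those of $Z(x)$ are an orthonormal basis of the null space of $A(x)^T$. Where $A$ has full rank, put

$$\lambda(x)=-(A^TA)^{-1}A^Tg,\qquad v(x)=-A(A^TA)^{-1}c .$$

A subscript $k$ or $*$ means evaluation at $x_k$ or $x_*$.

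Let $x_*$ be a Kuhn-Tucker point at which $A$ has full rank. We write $L=f+\lambda_*^Tc$, $H_*=\nabla^2L(x_*)$ and $\bar H=Z_*^TH_*Z_*$. We call $x_*$ a *saddle point* if $\bar H$ has a negative eigenvalue, and *nondegenerate* if $\bar H$ is nonsingular. Its *index* is the number of negative eigenvalues.

A trial step $d=\alpha v_k+Z_ku$ is a global solution of

$$\text{minimize}\ \ g_k^Td+\tfrac12d^TB_kd\quad\text{subject to}\quad A_k^Td=-\alpha c_k,\quad \|d\|\le\Delta . \tag{2.1}$$

It is judged by the merit function $\phi=f+\sum_i\mu^i|c^i|$, through the quantities

$$ared(d)=\phi(x_k)-\phi(x_k+d),\qquad pred(d)=-g_k^Td-\tfrac12d^TB_kd+\alpha\sum_i\mu^i|c_k^i| .$$

The following is the algorithm of Byrd, Schnabel, and Shultz, without a stopping test and with room for a perturbation $e_k$.

**Algorithm**

The data are $\eta\in(0,1)$, $0<\zeta<\theta\le1$, $0<\tau_1\le\tau_2<1$, weights $\mu^i>0$, a point $x_0$ and a radius $\Delta_{-1}>0$. Iteration $k$ is as follows.

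(1) Choose a symmetric $B_k$ and a trial radius $\Delta\ge\Delta_{k-1}$.

(2) Choose $\alpha$ between $\min\{1,\theta\Delta/\|v_k\|\}$ and $\min\{1,\Delta/\|v_k\|\}$, and solve (2.1) for $d$.

(3) If $ared(d)\ge\eta\,pred(d)$, set $s_k=d$ and go to (6).

(4) If $\|v_k\|\le\zeta\Delta$, let $w=-A_k(A_k^TA_k)^{-1}c(x_k+d)$. If moreover $ared(d+w)\ge\eta\,pred(d)$, set $s_k=d+w$ and go to (6).

(5) Reject the step, replace $\Delta$ by any number in $[\tau_1\Delta,\tau_2\Delta]$, and go to (2).

(6) Set $d_k=d$, $\Delta_k=\Delta$ and $x_{k+1}=x_k+s_k+e_k$.

**Comments**

The *uncorrected* algorithm omits stage (4). Note that $\alpha=1$ whenever $\|v_k\|\le\theta\Delta$. A run has *perturbations of level* $\delta$ if $A_k^Te_k=0$ and $\|e_k\|\le\delta\|d_k\|$ for all $k$. The original algorithm has $e_k=0$.

In Section 3 we require the usual practice of increasing the radius. A run obeys the *enlargement rule*, with constants $\bar\eta\in[\eta,1)$, $\gamma>1$ and $\bar\Delta\in(0,\infty]$, if no trial radius exceeds $\bar\Delta$ and iteration $k+1$ begins with a radius of at least $\min\{\gamma\Delta_k,\bar\Delta\}$ whenever $ared(d_k)\ge\bar\eta\,pred(d_k)$. All remaining choices are arbitrary, and may be random or adversarial.

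## 3. Attraction to a Saddle Point.

Let $q\ge2$ and $n=q+2$. Write $x=(p,t,y)\in R\times R^q\times R$ and $z=(p,t)$. There is one constraint, with weight $\mu$.

**Example.**

$$\text{minimize}\ \ f_0(x)=\tfrac12hp^2+\tfrac12t^TGt\quad\text{subject to}\quad c_0(x)=y-y^2-z^TCz=0 . \tag{3.1}$$

Here $h>0$, and $C$ is positive definite, so the feasible set is an ellipsoid. The origin is a Kuhn-Tucker point with multiplier zero, and the Hessian of the Lagrangian there is $H_0=\mathrm{diag}(h,G,0)$.

**Standard Assumptions**

The constants $\eta,\bar\eta,\gamma,\theta,\tau_1,\tau_2$ and $\mu$ are fixed. The matrix $G$ is diagonal with distinct nonzero entries, of which a positive even number are negative. The matrix $B$ is symmetric of order $n$, and the vector $b=(B_{21},\dots,B_{q+1,1})^T$ has no zero entry.

Thus $B$ may be arbitrarily close to $H_0$, though not equal to it. We say that a problem $(f,c)$ is *$\delta$-close* to (3.1) if it has a Kuhn-Tucker point $x_*$ such that

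$$|\lambda_*|\le\delta,\qquad\|\nabla c(x_*)-\nabla c_0(0)\|\le\delta,$$

$$\|\nabla^2f(x)-\nabla^2f_0\|\le\delta\quad\text{and}\quad\|\nabla^2c(x)-\nabla^2c_0\|\le\delta\quad\text{for }\|x-x_*\|<2\bar\Delta .$$

The Kuhn-Tucker equations of (3.1) have a nonsingular Jacobian at the origin. Hence, for finite $\bar\Delta$, all problems near enough to (3.1) in the $C^2$ norm on the ball of radius $3\bar\Delta$ are $\delta$-close.

The idea of the construction is as follows. The $p$ axis is the crest of a ridge that descends to the saddle point. The error $b$ bends each step sideways, by an angle proportional to its length. The curvature of the constraint makes the acceptable length depend sharply on the direction of the step. These two effects form a feedback loop, and we choose $C$ so that the loop balances the iterates on the ridge.

The first lemma treats the loop in continuous time. In it $\xi$ is the scaled displacement from the crest and $r$ is the scaled step length, which the acceptance test determines only up to a bounded factor. The proof uses the controller canonical form and the idea of high gain feedback (see Khalil [2002]).

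**Lemma 1**

Let $G$ satisfy the Standard Assumptions and let $0<\kappa_1<\kappa_2$. There are positive constants $\kappa,N,h_0$ with the following property. For every $b\in R^q$ with no zero entry there are a vector $\ell$ with $\ell^Tb=0$, and a compact set $\Omega$ with nonempty interior defined by finitely many polynomial inequalities $\vartheta_j(\xi)\le0$, such that

$$\nabla\vartheta_j(\xi)^T(h\xi-G\xi+rb)<0 \tag{3.2}$$

whenever $0\le h\le h_0$, $\xi\in\Omega$, $\vartheta_j(\xi)=0$ and $\kappa_1\le r\chi(\xi)\le\kappa_2$. Here

$$\chi(\xi)=\frac{\kappa+(2-\ell^TG\xi)^2}{N}.$$

**Proof:**

First let $h=0$, and let a prime denote differentiation along the field $-G\xi+rb$. The vectors $(-G)^jb$, $0\le j<q$, are independent by Vandermonde's determinant. So there is an $\ell_0$ with $\ell_0^T(-G)^jb=0$ for $j<q-1$ and $\ell_0^T(-G)^{q-1}b=1$. The functions $X_j=\ell_0^T(-G)^j\xi$, $0\le j<q$, are linear coordinates, since the matrix $[\ell_0^T(-G)^{i+j}b]$ has ones on its antidiagonal and zeros above it. Write $\det(sI+G)=s^q+\sum_{j<q}\pi_js^j$. The Cayley-Hamilton theorem gives

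$$X_j'=X_{j+1}\quad(j<q-1),\qquad X_{q-1}'=r-\sum_{j<q}\pi_jX_j .$$

Since the number of negative entries of $G$ is even, $\pi_0=\det G>0$.

Let $\ell=(I-G)^{q-2}\ell_0$, so that $\ell^Tb=0$. We change to the coordinates

$$Y=\ell^T\xi=\sum_{j=0}^{q-2}\binom{q-2}{j}X_j,\qquad V=-\ell^TG\xi=\sum_{j=0}^{q-2}\binom{q-2}{j}X_{j+1},\qquad\omega=(X_1,\dots,X_{q-2}),$$

where $\omega$ is absent if $q=2$. Both $X_0-Y$ and $X_{q-1}-V$ are linear functions of $\omega$. Therefore

$$Y'=V,\qquad V'=r-\pi_0Y+l(V,\omega),\qquad\omega'=T\omega+(0,\dots,0,V)^T, \tag{3.3}$$

where $l$ is linear and $T$ is the companion matrix of $(s+1)^{q-2}$. This system does not depend on $b$, and $\chi=(\kappa+(V+2)^2)/N$.

Set $\kappa=\kappa_1/(3\kappa_2)$ and $M=(40\kappa_2/\kappa_1)^{1/2}$. Let $Q$ be the positive definite solution of $T^TQ+QT=-I$. Then $(\omega^TQ\omega)'\le-\|\omega\|^2+2\|Q\|\|\omega\||V|$. Fix $\rho$ so large that this is negative when $\omega^TQ\omega=\rho$ and $-2\le V\le M$. Let $l_0$ bound $|l|$ for $\omega^TQ\omega\le\rho$ and $-2\le V\le M$. None of these constants depends on $N$.

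Put $Y_-=N\kappa_1/(20\pi_0)$ and $Y_+=2N\kappa_2/\pi_0$, and define $\Omega$ by

$$\omega^TQ\omega\le\rho,\qquad-2\le V\le M,\qquad Y_-\le Y\le Y_+,\qquad Y_-+1\le Y+V\le Y_+-1 .$$

We have dealt with the first inequality, and we now check the other six.

If $Y=Y_+$ then $Y'=V\le-1$. If $Y=Y_-$ then $Y'=V\ge1$.

If $V=-2$ then $r\ge N\kappa_1/\kappa=3N\kappa_2$, so $V'\ge N\kappa_2-l_0$.

If $V=M$ then $r\le N\kappa_2/M^2=N\kappa_1/40$, so $V'\le-N\kappa_1/40+l_0$.

If $Y+V=Y_+-1$ then $V\ge-1$, so $r\le N\kappa_2$. Also $Y\ge Y_+-1-M$. Hence

$$(Y+V)'\le-N\kappa_2+M+\pi_0(1+M)+l_0 .$$

If $Y+V=Y_-+1$ then $V\le1$, so $r\ge N\kappa_1/10$. Also $Y\le Y_-+3$. Hence

$$(Y+V)'\ge N\kappa_1/20-2-3\pi_0-l_0 .$$

For large $N$ each derivative has the required strict sign, and $\Omega$ has interior points. By compactness the signs persist when $h\xi$ is added to the field and $h$ is small. This term has the same form in all linear coordinates, so the bound $h_0$ does not depend on $b$. □

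We apply Lemma 1 with

$$\kappa_1=\tfrac12\tau_1(1-\bar\eta),\qquad\kappa_2=4/\eta ,$$

and fix $h\in(0,h_0]$. For a small $\epsilon>0$, define $C$ by

$$\mu\,z^TCz=\frac{\kappa\|z\|^2+(\ell^Tt/\epsilon-2p)^2}{\epsilon N}. \tag{3.4}$$

The algorithm is invariant under rigid motions. For a $\delta$-close problem we may therefore assume that $x_*=0$ and that $\nabla c(0)$ points along the $y$ axis. This requires a rotation within a multiple of $\delta$ of the identity. Its only effect on our hypotheses is to multiply $\delta$ by a constant, which is harmless because $\delta$ is chosen after $C$.

For a point with $p>0$ and a radius $\Delta$, define $P,\xi,\psi,r$ by

$$P=hp,\qquad t=\epsilon P\xi,\qquad\mu|c(x)|=\epsilon P^2\psi,\qquad\Delta=\epsilon Pr,$$

and put $R=r\chi(\xi)$ and $\Psi=\psi\chi(\xi)$. Let

$$S=\{x:\ 0<p\le p_0,\ \ |y|\le p,\ \ \xi\in\Omega,\ \ \Psi\le\kappa_2^2\}.$$

The next lemma shows that the uncorrected algorithm cannot leave $S$.

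**Lemma 2**

Let the Standard Assumptions hold. There are $\epsilon,\delta>0$ and $\sigma<1$ such that the following is true for every $\delta$-close problem and all sufficiently small $p_0$. Suppose that $x_k\in S$, that the first trial radius of iteration $k$ has $R\ge\kappa_1$, and that $\|B_k-B\|\le\delta$. Suppose the uncorrected algorithm obeys the enlargement rule and has perturbations of level $\delta$. Then iteration $k$ terminates, $x_{k+1}\in S$, the first trial radius of iteration $k+1$ has $R\ge\kappa_1$, and $p_{k+1}\le\sigma p_k$.

**Proof:**

We drop the subscript $k$ except on $B_k$. The constants in $O(\cdot)$ do not depend on $\epsilon$. The symbol $o(1)$ denotes a quantity that, for fixed $\epsilon$, tends to zero uniformly as $\delta$ and $p_0$ do. Since these are chosen after $\epsilon$, any $o(1)$ term can be absorbed into an $O(\epsilon^2)$ term.

On $\Omega$ the function $\chi$ is bounded and at least $\kappa/N$. Hence $\psi\le\psi_+=\kappa_2^2N/\kappa$ on $S$. Let $r_-=\kappa_1/\max_\Omega\chi$, and choose $r_+\ge N/\kappa$ so that

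$$4s+4\psi_+<\frac{\kappa s^2}{4N}\quad\text{for all }s\ge r_+ . \tag{3.5}$$

These constants do not depend on $\epsilon$. On $S$ we have $\|x\|=O(P)$, and Taylor's theorem gives

$$y=o(1)P,\qquad\nabla c(x)=(0,0,1)+o(1),\qquad\nabla L(x)=P\,[(1,\epsilon G\xi,0)+o(1)] .$$

For $r\ge r_-$ we have $\|v\|=o(1)\Delta$. Thus $\alpha=1$, and the trial step satisfies

$$c+\nabla c^Td=0,\qquad-g^Td=-\nabla L^Td-\lambda_*c . \tag{3.6}$$

*The trial step for $r_-\le r\le r_+$.* Choose $Z$ within $o(1)$ of the first $q+1$ columns of the identity, and let $\bar B$ be the leading block of $B$ of order $q+1$. Write $d=v+\Delta Z\hat u$. The optimality condition for (2.1) is $(Z^TB_kZ+\beta I)\Delta\hat u=-Z^T(\nabla L+B_kv)$, where $\beta\ge0$ is the multiplier of the trust region constraint. That is,

$$\frac{\beta\Delta}{P}\hat u=-(1,\epsilon G\xi)-\epsilon r\bar B\hat u+o(1).$$

The right side is $(-1,0)+O(\epsilon)$. Hence $\beta>0$, $\|d\|=\Delta$, $\|\hat u\|=1+o(1)$, and $\hat u=(-1,0)+O(\epsilon)$. Substituting this into the right side and normalizing, we find

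$$d=\Delta\,[\,(-1,\ \epsilon(rb-G\xi),\ 0)+O(\epsilon^2)\,]. \tag{3.7}$$

Because $\ell^Tb=0$, the components of $d$ satisfy $\ell^Td_t/\epsilon-2d_p=\Delta(2-\ell^TG\xi+O(\epsilon))$. By (3.4), (3.6) and Taylor's theorem,

$$\mu|c(x+d)|=\epsilon P^2\,(r^2\chi(\xi)+O(\epsilon)). \tag{3.8}$$

Both $f(x)-f(x+d)$ and $-g^Td-\frac12d^TB_kd$ equal $\epsilon P^2(r+O(\epsilon))$. Therefore $pred(d)=\epsilon P^2(r+\psi+O(\epsilon))>0$, and

$$\frac{ared(d)}{pred(d)}=1-\frac{R^2}{R+\Psi}+O(\epsilon). \tag{3.9}$$

*Trial steps with $r>r_+$ are rejected.* Write $\|d\|=\epsilon Ps$. Then $s\ge r_+$, since otherwise $d$ would be an interior solution of (2.1) for $r=r_+$. By (3.6), $d_y=o(1)\|d\|$, so (3.4) gives $\mu|c(x+d)|\ge\kappa\|d\|^2/(2\epsilon N)$. The remaining terms of $ared(d)$ have a sum bounded in absolute value by $2P\|d\|+2\mu|c|+O(\|d\|^2)$, and the same bound holds for $pred(d)$. Thus

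$$ared(d)-\eta\,pred(d)\le\epsilon P^2\Big[4s+4\psi_++O(\epsilon)s^2-\frac{\kappa s^2}{2N}\Big],$$

which is negative for small $\epsilon$ by (3.5).

*The accepted radius.* By (3.9), a trial radius with $\kappa_1\le R\le\kappa_1/\tau_1=\frac12(1-\bar\eta)$ gives a ratio of at least $\bar\eta$, and is accepted. By induction every trial radius of the iteration has $R\ge\kappa_1$, and the iteration terminates. For the accepted radius, (3.9) yields

$$R^2\le(1-\eta/2)(R+\Psi).$$

If $R\ge\kappa_2$, the right side is at most $(1-\eta/2)(1+\eta/4)R^2<R^2$, which is impossible. So $R<\kappa_2$, and the same inequality gives

$$\kappa_1\le R\le\kappa_2,\qquad R^2\le(1-\eta/4)\kappa_2^2 . \tag{3.10}$$

*The new iterate.* The displacement $d+e$ also satisfies (3.6), (3.7) and (3.8). Hence

$$P_{k+1}=P\,(1-\epsilon hr+O(\epsilon^2)),\qquad\xi_{k+1}=\xi+\epsilon r\,(h\xi-G\xi+rb)+O(\epsilon^2),$$

and $y_{k+1}=o(1)P$. In particular $0<p_{k+1}\le\sigma p$ with $\sigma=1-\epsilon hr_-/2$, and $|y_{k+1}|\le p_{k+1}$.

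By compactness there is an $\iota>0$ such that the left side of (3.2) is at most $-\iota$ whenever $\xi\in\Omega$, $\vartheta_j(\xi)\ge-\iota$ and $\kappa_1\le R\le\kappa_2$. For such $j$,

$$\vartheta_j(\xi_{k+1})\le-\epsilon r_-\iota+O(\epsilon^2)<0 .$$

For the other $j$ we have $\vartheta_j(\xi_{k+1})\le-\iota+O(\epsilon)<0$. Thus $\xi_{k+1}\in\Omega$. By (3.8) and (3.10), $\Psi_{k+1}=R^2+O(\epsilon)\le\kappa_2^2$. So $x_{k+1}\in S$.

Finally, $P$ and $\chi$ change by factors $1+O(\epsilon)$. If $R>\kappa_1/\tau_1$, the next iteration begins with a value of $R$ of at least $(1-O(\epsilon))\kappa_1/\tau_1$. Otherwise the enlargement rule applies, with $\gamma\Delta\le\bar\Delta$ for small $p_0$, and the value is at least $(1-O(\epsilon))\gamma\kappa_1$. Both exceed $\kappa_1$ for small $\epsilon$. □

We can now state the main result.

**Theorem 1**

Fix the constants of the algorithm and a matrix $G$ as in the Standard Assumptions. There is an $h_0>0$ such that, for every $h\in(0,h_0]$ and every $B$ as in the Standard Assumptions, there are a positive definite $C$ and a $\delta>0$ with the following property.

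For every problem $\delta$-close to (3.1), the point $x_*$ is a nondegenerate saddle point whose index is the number of negative entries of $G$. For every initial radius $\Delta_{-1}\le\bar\Delta$ there is a nonempty open set $U\subset R^n$ such that a run of the uncorrected algorithm converges R-linearly to $x_*$ whenever it

a) starts in $U$ and obeys the enlargement rule,

b) uses matrices with $\|B_k-B\|\le\delta$, and

c) has perturbations of level $\delta$.

The feasible points of $U$ project onto a truncated open cone in the tangent space, with vertex at $x_*$.

**Proof:**

Take $C$ from (3.4), with $\epsilon$ and $\delta$ from Lemma 2. For small $\delta$ the reduced Hessian at $x_*$ is close to $\mathrm{diag}(h,G)$, and so has the same inertia. Choose $p_0$ so small that every radius $\Delta\ge\Delta_{-1}$ has $R\ge\kappa_1$ throughout $S$. Let

$$U=\{x:\ 0<p<p_0,\ \ |y|<p,\ \ \xi\in\operatorname{int}\Omega,\ \ \Psi<\kappa_2^2\}.$$

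This set is open. Near $x_*$ the feasible set is the graph of a function $y(z)$ bounded by a multiple of $\|z\|^2$. So $U$ contains a feasible point above every $z$ with $0<p<p_0$ and $t/(\epsilon hp)\in\operatorname{int}\Omega$. By Lemma 2 and induction the iterates stay in $S$, and their first coordinates decrease at least by the factor $\sigma$ at each step. Since $\|x\|=O(p)$ on $S$, the result follows. □

The set $S$ may be placed in any neighborhood of $x_*$, so condition b) is needed only there. We note three cases.

First, let $B_k=\nabla^2f(x_k)+\lambda(x_k)\nabla^2c(x_k)+E$, where $E$ is any symmetric matrix whose entries $E_{21},\dots,E_{q+1,1}$ are nonzero, however small. Theorem 1 with $B=H_0+E$ applies to all problems close enough to (3.1). This is statement (1) of the introduction.

Second, such an error arises from finite differences. Take $f=f_0+p^2\sum_it_i$ and $c=c_0$. Form $B_k$ by symmetrized forward differences of the gradient of the Lagrangian, with any fixed interval $s>0$. The error is then constant, with $b=(s/2,\dots,s/2)^T$. Theorem 1 applies with the corresponding $C$, provided $\bar\Delta$ is small enough for the problem to be $\delta$-close.

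Third, the error may lie in the solution of the subproblem. The proof uses the matrix in $pred$ only through a bound on its norm. So $pred$ may be computed with the exact Hessian while the step is computed as in the first case. Let $-a$ be the least entry of $G$. The step then misses the minimum of the exact model by at most $\|E\|\Delta^2$, while the optimal null space component decreases that model by at least $(a/2-o(1))\Delta^2$. Thus attraction occurs with exact Hessians and with steps that achieve a fraction $1-3\|E\|/a$ of the optimal decrease. Approximate steps of this quality are allowed in the original algorithm.

In all these runs the full normal step is taken, and with one constraint the $l_1$ and $l_2$ merit functions agree. The theorem therefore applies equally to the composite step of Omojokun [1989], when the tangential problem is solved exactly and the step is tested as above with a fixed weight. The evenness of the index enters only through $\pi_0>0$, and resembles the parity condition of Youla, Bongiorno, and Lu [1974] for stabilization by a stable controller.

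## 4. Conditions That Exclude Attraction.

In this section $m$ is arbitrary and $x_*$ is any saddle point of (1.1) with $\mu^i>|\lambda_*^i|$ for all $i$. We denote the least eigenvalue of $\bar H$ by $-a$. The enlargement rule is not assumed, and $O(\cdot)$ and $o(\cdot)$ now refer to $k\to\infty$. We first record what convergence to $x_*$ would imply.

**Lemma 3**

Consider a run, corrected or not, with perturbations of level $\delta<1$. Suppose that $x_k\to x_*$ and $\limsup\|B_k-H_*\|<a$. Then $\|d_k\|=\Delta_k$ for large $k$, $\Delta_k\to0$, and infinitely many iterations contain a rejection. Along those iterations,

$$\|v_k\|=O(\Delta_k^2),\qquad\|Z_k^Tg_k\|=O(\Delta_k).$$

**Proof:**

For large $k$ the matrix $Z_k^TB_kZ_k$ has a negative eigenvalue, so every solution of (2.1) is on the boundary of the trust region. Therefore $\|Z_k^T(x_{k+1}-x_k)\|\ge(1-\delta)\Delta_k-\|v_k\|$, and $\Delta_k\to0$. Only rejections reduce the radius, so there are infinitely many.

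Consider the last rejected radius $\Delta$ of such an iteration. It satisfies $\Delta_k\le\Delta\le\Delta_k/\tau_1$. Taylor's theorem gives $|ared(d)-pred(d)|=O(\Delta^2)$, so the failure in stage (3) implies $pred(d)\le O(\Delta^2)$. As in Lemma 1 of Byrd, Schnabel, and Shultz [1985], for large $k$ and some $\rho>0$,

$$pred(d)=hpred+\alpha\Big(\sum_i\mu^i|c_k^i|-\lambda(x_k)^Tc_k-\tfrac12\alpha v_k^TB_kv_k\Big)\ge hpred+\rho\alpha\|v_k\| . \tag{4.1}$$

Here $hpred\ge0$ is the maximum of $-(g_k+\alpha B_kv_k)^TZ_ku-\frac12u^TZ_k^TB_kZ_ku$ over $\|u\|^2\le\Delta^2-\alpha^2\|v_k\|^2$. Since $\alpha\|v_k\|\ge\min\{\|v_k\|,\theta\Delta\}$, we obtain $\|v_k\|=O(\Delta^2)$. Taking $u$ along the negative gradient gives $hpred\ge\frac12\Delta\|Z_k^Tg_k\|-O(\Delta^2)$, and the second estimate follows. □

The next theorem is obtained by the argument of Byrd, Schnabel, and Shultz, with allowance for a Hessian error. It shows that restoring stage (4) removes the attraction of Theorem 1 when $B$ is near $H_0$.

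**Theorem 2**

No run of the corrected algorithm with perturbations of level $\delta<1$ and with $\limsup\|B_k-H_*\|<\frac12(1-\eta)a$ converges to $x_*$.

**Proof:**

Suppose one does, and call the upper limit $\varepsilon$. Consider the rejected radii $\Delta\to0$ in the proof of Lemma 3. Since $\|v_k\|=O(\Delta^2)$, eventually $\alpha=1$ and the correction is tried. We have $w=O(\Delta^2)$ and $c(x_k+d+w)=O(\Delta^3)$. Expanding $L$ about $x_k$, and using $\nabla L(x_k)\to0$ and $c_k+A_k^Td=0$, we get

$$f(x_k+d+w)=f_k+g_k^Td+\tfrac12d^TH_*d+o(\Delta^2).$$

Hence $ared(d+w)\ge pred(d)-\frac12(\varepsilon+o(1))\Delta^2$. Taking $u$ along an eigenvector in (4.1) gives $pred(d)\ge\frac12(a-\varepsilon-o(1))\Delta^2$. As $\varepsilon<(1-\eta)(a-\varepsilon)$, the corrected step is eventually accepted, a contradiction. □

We now show that Theorem 1 becomes false if the Hessian error is required to vanish in the limit.

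**Theorem 3**

Let $x_*$ be nondegenerate, let $\nu$ be the smallest absolute value of an eigenvalue of $\bar H$, and let $0<\delta\le\nu/(8\|\bar H\|)$. In the uncorrected algorithm, suppose that $e_k$, conditionally on all earlier choices, is uniformly distributed in the ball of radius $\delta\|d_k\|$ in the null space of $A_k^T$. Then the event that $x_k\to x_*$ and $B_k\to H_*$ has probability zero.

**Proof:**

Choose $Z(x)$ continuously differentiable near $x_*$. Write $\bar g_k=Z_k^Tg_k$, $e_k=Z_k\bar e_k$, and $u_k=Z_k^Td_k$. Superscripts $-$ and $+$ denote components in the negative and positive eigenspaces of $\bar H$.

Let $n_k$ be a unit vector in the negative eigenspace with $u_k^-=-\|u_k^-\|n_k$. Call iteration $k$ *favorable* if $n_k^T\bar H\bar e_k\ge\frac12\nu\delta\|d_k\|$. Since $\|\bar Hn_k\|\ge\nu$, the conditional probability of this is bounded below by a positive constant. Whether iteration $k$ contains a rejection is known before $e_k$ is drawn. So by the conditional Borel-Cantelli lemma the following holds almost surely: if infinitely many iterations contain a rejection, then for every $J$ infinitely many of them begin a string of $J$ favorable iterations. We show that no run with this property has $x_k\to x_*$ and $B_k\to H_*$.

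Suppose otherwise, so that Lemma 3 applies. If iteration $k$ contains no rejection and iteration $k-1$ used $\alpha=1$, then $\|c_k\|=O(\Delta_{k-1}^2)=O(\Delta_k^2)$. By induction from a late rejection, $\|v_k\|=O(\Delta_k^2)$ and $\alpha=1$ for all large $k$.

A global solution of (2.1) has a multiplier $\beta_k$ for which $Z_k^TB_kZ_k+\beta_kI$ is positive semidefinite (Moré and Sorensen [1983]). Also, the function $Z^Tg=Z^T\nabla L$ is continuously differentiable, with derivative $Z_*^TH_*$ at $x_*$. Hence

$$\bar g_k=-(\bar H+\beta_kI)u_k+o(\Delta_k),\qquad\bar g_{k+1}=-\beta_ku_k+\bar H\bar e_k+o(\Delta_k). \tag{4.2}$$

Here $\beta_k\ge a-o(1)$, and by adjusting the error terms we may assume $\beta_k\ge a$. The first equation gives

$$\|\bar g_k^-\|\le(\beta_k-\nu)\|u_k^-\|+o(\Delta_k),\qquad\|\bar g_k^+\|\ge(\beta_k+\nu)\|u_k^+\|-o(\Delta_k). \tag{4.3}$$

Let $W_k=\|\bar g_k^-\|-\|\bar g_k^+\|$. By (4.2) and (4.3), for large $k$,

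$$W_{k+1}-W_k\ge\nu\|u_k\|-2\delta\|\bar H\|\Delta_k-o(\Delta_k)\ge\tfrac12\nu\Delta_k .$$

Since $W_k\to0$, we have $\sum_{j\ge k}\Delta_j\le2\|\bar g_k\|/\nu$. With Lemma 3, this gives a constant $K$ such that at every late iteration containing a rejection,

$$\|\bar g_k\|\le K\Delta_k,\qquad\sum_{j\ge k}\Delta_j\le K\Delta_k . \tag{4.4}$$

At a late favorable iteration, (4.2) and (4.3) give

$$\|\bar g_{k+1}^-\|\ge n_k^T\bar g_{k+1}\ge\|\bar g_k^-\|+\tfrac14\nu\delta\Delta_k . \tag{4.5}$$

Take $J>\max\{K,4K^2/(\nu\delta)\}$, and a late iteration $k$ that contains a rejection and begins a string of $J$ favorable iterations. By (4.4) there is a first $j\in(k,k+J]$ with $\Delta_j\le K\Delta_k/J$. Then $\Delta_j<\Delta_{j-1}$, so iteration $j$ contains a rejection. Therefore $\|\bar g_j\|\le K^2\Delta_k/J<\frac14\nu\delta\Delta_k$. But (4.5) implies $\|\bar g_j^-\|\ge\frac14\nu\delta\Delta_k$, a contradiction. □

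## 5. The Levenberg-Marquardt Method.

Theorem 2 needs a small Hessian error. We conclude by showing that with a familiar but less accurate model, attraction can occur when there are no constraints and hence nothing to correct.

Let $f=\frac12\|F\|^2$, let $J$ be the Jacobian of $F$, and put $d(\beta)=-(J^TJ+\beta I)^{-1}g$. We consider two ways of choosing $\beta$.

(a) The step minimizes the Gauss-Newton model over $\|d\|\le\Delta$. If $ared\ge\eta\,pred$ it is accepted, and the radius is kept or increased in any way. Otherwise $\Delta$ is replaced by $\tau\|d\|$, as in Fletcher [1987]. Here $\eta,\tau\in(0,\frac12]$ are fixed.

(b) If $d(\beta)$ decreases $f$, it is accepted and $\beta$ is divided by 10. Otherwise $\beta$ is multiplied by 10. This is the rule of Marquardt [1963], without scaling of the variables.

In the example below, two variables make $\beta$ oscillate with period three, and the oscillation stabilizes a saddle point in the other two. Stabilization by an imposed oscillation is familiar in control theory (Meerkov [1980]); here the algorithm generates the oscillation itself.

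**Theorem 4**

Fix rule (a) with any initial radius, or rule (b) with any initial $\beta>0$. There is a quadratic map $F_0:R^4\to R^5$ with the following property. For every $F$ near enough to $F_0$ in the $C^2$ norm on the unit ball, $f$ has a nondegenerate saddle point of index one at which $J$ has full column rank. The method converges to it from every point of a truncated open cone with vertex there.

**Proof:**

For rule (a) put $b'=\tau/(1-\tau)$ and $\beta_1=\beta_2=0$. For rule (b) put $b'=\frac12$, $\beta_1=\frac1{10}$ and $\beta_2=\frac1{100}$; by scaling $F$ we may assume that the initial $\beta$ is $\beta_1$. In both cases put $b''=\frac1{100}$. For a large $N$ and vectors $a',a''\in R^2$ to be chosen, let

$$B=\mathrm{diag}(b',N,b'',N),\qquad W=B+I,$$

$$\hat H=I-\mathrm{diag}(a'a'^T,a''a''^T),\qquad H=W^{1/2}\hat HW^{1/2}.$$

We first study $f=\frac12x^THx$ with the constant matrix $B$ in place of $J^TJ$. In the variables $\xi=W^{1/2}x=(\xi',\xi'')$ the step is $-W(B+\beta I)^{-1}\hat H\xi$. This step, the length of $d$, $ared$ and $pred$ all depend continuously on $1/N$, and we begin with $1/N=0$. The step then acts on either block, with its own $a$ and $b$, by the matrix

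$$M(\beta)=I-\mathrm{diag}(\rho(\beta),1)(I-aa^T),\qquad\rho(\beta)=\frac{b+1}{b+\beta}.$$

In particular $M(1)=aa^T$. So the product $M(1)M(\beta_2)M(\beta_1)$ has the eigenvalues $0$ and $\Gamma=a^TM(\beta_2)M(\beta_1)a$. We write $\rho_i=\rho(\beta_i)$.

*The second block.* For $a''=(s^{1/2},1)^T$, multiplication gives

$$\Gamma''=1+3s+2(\rho_1+\rho_2)s^2-\rho_1\rho_2s^2(1-s).$$

This is $1$ at $s=0$. At $s=\frac12$ it is $\frac18[36-(\rho_1-4)(\rho_2-4)]$, which is negative because $\rho_1\ge9$ and $\rho_2\ge50$. Choose $s\in(0,\frac12)$ with $\Gamma''=0$. The second block of $\hat H$ has the eigenvalues $1$ and $-s$.

*The first block.* Let $a'=(\epsilon^4,\epsilon)^T$ with $\epsilon$ small. The first block of $\hat H$ is $I+O(\epsilon^2)$, so $H$ is nonsingular with one negative eigenvalue. In this block $\rho_1,\rho_2\ge2$. Up to factors $1+O(\epsilon^2)$ in each entry,

$$M(\beta_1)a'=\big((1-\rho_1)\epsilon^4,\ \epsilon^3\big)^T,\qquad M(\beta_2)M(\beta_1)a'=\big((1-\rho_1)(1-\rho_2)\epsilon^4,\ \epsilon^5\big)^T,\qquad\Gamma'=\epsilon^6 .$$

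Start at $\xi=(a',0)$. The first two points make an angle $O(\epsilon)$ with the second coordinate axis, on which $ared/pred\to1$ as $\epsilon\to0$. So the steps with $\beta_1$ and $\beta_2$ are accepted. The third point makes an angle $O(\epsilon)$ with the first axis, so there

$$\frac{ared}{pred}=\frac{2-\rho(\beta)}{2-\rho(\beta)\,b'/(b'+1)}+O(\epsilon).$$

Under rule (b) the values $\beta=10^{-3},10^{-2},10^{-1}$ have $\rho\ge\frac52$ and are rejected. Then $\beta=1$ is accepted, and the next trial value is $\beta_1$.

Under rule (a) the value $\beta=0$ gives a ratio near $2-1/\tau\le0$ and is rejected. When $1/N=0$ and $\xi''=0$, the length of $d(\beta)$ is proportional to $\rho(\beta)$. Since $\rho(1)=\tau\rho(0)$, the reduced radius gives $\beta=1$. The ratio is then near $1/(2-\tau)>\frac12$, and the step is accepted. This radius is of exact order $\epsilon^4$. The three Gauss-Newton trial steps of the next cycle have length $O(\epsilon^{10})$, so they lie strictly inside the trust region. The same holds in the first cycle if the starting point is scaled to be small enough.

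Under either rule, three iterations thus take $(a',0)$ to $\Gamma'(a',0)$, where $0<\Gamma'<1$, and every test is decided strictly.

*Stability of the cycle.* Near the ray through $(a',0)$, these three iterations define a smooth map $\Phi$, homogeneous of degree one. Under rule (a) the third value of $\beta$ is the unique, simple root of $\|d(\beta)\|=\tau\|d(0)\|$. It equals $1$ when $\xi''=0$ and is even in $\xi''$, so its derivative vanishes on the ray. Under either rule, then, the derivative of $\Phi$ on the ray has the eigenvalues $\Gamma',0,0,0$.

The induced map on directions therefore has a fixed point with nilpotent derivative. Consequently there is a compact neighborhood of this direction that is mapped into its own interior. We can take it so small that on the corresponding cone $\Phi$ reduces $\|\xi\|$ by a fixed factor and all the inequalities above remain strict.

These are finitely many strict inequalities on a compact set. They persist for a large finite $N$, which we now fix. They also persist if the function differences, the gradient and the model matrix are changed by sufficiently small multiples of $\|x\|^2$, $\|x\|$ and $1$, respectively. Finally, let

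$$F_0(x)=\big(B^{1/2}x,\ 1+\tfrac12x^T(H-B)x\big).$$

Then $\frac12\|F_0\|^2=\frac12+\frac12x^THx+O(\|x\|^4)$ and $J^TJ=B+O(\|x\|^2)$. For $F$ near $F_0$, the function $f$ has a critical point $x_*$ near the origin. In a neighborhood of $x_*$ the matrices $\nabla^2f$ and $J^TJ$ are as close as we wish to $H$ and $B$. Hence the cone, translated to $x_*$ and truncated, is mapped into itself by each cycle, and the iterates converge to $x_*$. □
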